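# Acceleration without smoothness: bundle-level methods and the shape of the level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Black-box methods for convex programming (CP) improve on the $\mathcal O(1/\sqrt t)$ rate of convergence when the objective is smooth. We show that a second property has the same effect. We present a parameter-free bundle-level method whose rate is $\mathcal O(t^{-1/2-c})$, with $c>0$ independent of the dimension, whenever the problem is well conditioned in some uniformly convex norm. The method does not know this norm, and the objective may be polyhedral. For objectives that grow like a norm, we prove that such acceleration is characterized by superreflexivity. If the objective grows like the $p$-th power of an unknown Euclidean norm, up to a distortion $D$, the same method has the rate $t^{-p(1-\frac1\pi\arccos\frac1D)}$ up to logarithmic factors. No deterministic method has a better exponent, for any $p$ and $D$.

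**Keywords:** Convex programming, Complexity, Bundle-level, Uniform convexity, Optimal methods

## 1 Introduction

We study the problem
$$f^*:=\min_{x\in X}f(x),\tag{1}$$
where $X\subset\mathbb R^n$ is convex and compact and $f:\mathbb R^n\to\mathbb R$ is convex. At any $x\in X$, an oracle supplies $f(x)$ and a subgradient $f'(x)$. We fix a norm $\|\cdot\|$, put $\mathcal M:=\sup_{x\in X}\|f'(x)\|_*$, and write $|\cdot|$ for the Euclidean norm.

In high dimension, the optimal rate for (1) is $\mathcal O(1/\sqrt t)$ in general [16] and $\mathcal O(1/t^2)$ for smooth $f$ [17]. Lan [13] showed that one bundle-level method attains both rates without any smoothness information. Later methods adapt to Hölder smoothness [19] and to growth conditions [12]. For non-smooth $f$, faster rates are known when its structure can be accessed directly [18], or when $X$ is much smaller than a ball of the Lipschitz norm [3, 15].

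These results do not exploit the shape of the level sets of $f$. Suppose, for example, that
$$|A(x-x^*)|\le f(x)-f^*\le D\,|A(x-x^*)|\tag{2}$$
for an unknown and arbitrarily ill-conditioned matrix $A$. If $D=1$, then $(f-f^*)^2$ is quadratic and the rate $\mathcal O(1/t)$ is attainable. If $D=1.01$, then $f$ may be polyhedral, and the best dimension-free guarantee we know of is $\mathcal O(1/\sqrt t)$. When the outer terms of (2) are squared, it is the unaccelerated $\mathcal O(1/t)$ [8].

This raises three questions: i) can the shape of the level sets accelerate a black-box method when there is no smoothness? ii) which shapes do so? iii) what is the optimal rate, and must the method know the shape?

Our answers are as follows. First, we introduce the multiscale level (MSL) method. It is polynomially faster than the classical bound whenever (1) is well conditioned in some uniformly convex norm, however far that norm is from $\|\cdot\|$. Second, we prove a converse: for objectives that grow like a norm, the classical bound can be beaten at every distortion exactly when the underlying space is superreflexive. Third, we show that the optimal rate under (2) is, up to logarithmic factors,
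$$t^{-(1-\theta/\pi)},\qquad \theta:=\arccos(1/D).$$
The exponent moves continuously from $1$ at $D=1$ to $1/2$ as $D\to\infty$. The MSL method attains it without knowing $A$, $D$ or $f^*$. It does the same for every power of growth, with active constraints and additive perturbations allowed.

Section 2 reviews the ideas we build on. Section 3 presents the MSL method, Section 4 treats nearly ellipsoidal problems, and Section 5 gives the lower bounds. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Review of bundle-level methods and related ideas

Let $h(\xi,x):=f(\xi)+\langle f'(\xi),x-\xi\rangle$. Let $\omega$ be continuous and strongly convex on $X$, with modulus 1 with respect to $\|\cdot\|$, and set
$$R^2:=2\big(\max_X\omega-\min_X\omega\big).$$
The diameter of $X$ is at most $2R$.

Level methods [14, 2, 13] work in phases. In the version we use, a phase fixes a level $l$ and builds nested sets $X_0\supseteq X_1\supseteq\cdots$ by adding cuts $h(\xi,x)\le l$. The prox-center $x_t$ minimizes $\omega$ over $X_{t-1}$. Strong convexity gives $\omega(x_{t+1})-\omega(x_t)\ge\frac12\|x_{t+1}-x_t\|^2$, and so
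$$\sum_t\|x_{t+1}-x_t\|^2\le R^2.\tag{3}$$

This holds wherever the cuts are taken. The classical method cuts at $x_t$. Lan's accelerated prox-level (APL) method cuts at a running average of the prox-centers and uses smoothness to compare consecutive averages. We cut at averages on all time scales, and use the fact that a cut constrains all later prox-centers.

Several other ingredients are borrowed. Cutting where a segment leaves a level set goes back to Veinott [21]. Gaining a fixed factor at each dyadic scale from uniform convexity is the device that Gurariĭ and Gurariĭ [9] and James [11] used for bases of Banach spaces. The norm in our sharp lower bound comes from Babenko's conditional basis [1], and Lemma 9(c) is a form of the Helson–Szegő estimate [10] (see also [20]). Yarotsky [22] used gradient methods of fractional order for stochastic quadratic problems, and Golub and Ye [7] analyzed conjugate gradients under relative errors.

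## 3 The multiscale level method

We begin with the class of problems. Let $X^\delta:=\{x\in X:f(x)\le f^*+\delta\}$, and let $\epsilon>0$ be the target accuracy.

**Definition 1.** Let $H\ge1$ and $\eta\in(0,1)$. Problem (1) is *$(H,\eta)$-round* if, for every $\delta\ge\epsilon$, some seminorm $\|\cdot\|_\delta$ satisfies
$$\|x-x'\|_\delta\le1,\qquad\langle f'(x),u\rangle\le H\delta\|u\|_\delta\qquad(x,x'\in X^\delta,\ u\in\mathbb R^n),\tag{4}$$
$$\|u\|_\delta,\|v\|_\delta\le1,\quad\|u-v\|_\delta\ge\tfrac1{9H}\quad\Longrightarrow\quad\big\|\tfrac{u+v}2\big\|_\delta\le1-\eta.\tag{5}$$

Condition (4) says that the problem has condition number at most $H$ in a hidden seminorm, which may change with $\delta$. Condition (5) asks for one value of the modulus of convexity of that seminorm. The function $f$ need be neither smooth nor strictly convex.

For example, let $q(u)=\|Bu\|_Y$, where $B$ is any linear map into a uniformly convex space $Y$, such as $\ell_s$ or a Schatten class with $1<s<\infty$. Suppose that $q(u)^p\le f(x^*+u)-f^*\le D^pq(u)^p$ for all $u$. If $x\in X^\delta$ and $q(u)\le\delta^{1/p}$, then $\langle f'(x),u\rangle\le f(x+u)-f^*\le(2D)^p\delta$. So the problem is round, with $\|\cdot\|_\delta=q/(2\delta^{1/p})$ and $H=2(2D)^p$. Neither $H$ nor $\eta$ depends on $B$.

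The idea of the method is simple. A cut at the mean of a block of prox-centers keeps the mean of the next block away from it. By (5), merging the two blocks shortens the mean by a fixed factor. Over $\log_2t$ rounds of merging, these factors multiply to a power of $t$.

To describe the method, call $\{i2^j+1,\dots,(i+1)2^j\}$, $i\ge0$, a *block* of length $2^j$. Define $a_i(\beta)$ by $(1-\zeta)^{-\beta}=\sum_{i\ge0}a_i(\beta)\zeta^i$. The *Cesàro mean of order $\beta$* of $x_{t_0},\dots,x_t$ is
$$\sum_{s=t_0}^ta_{t-s}(\beta)\,x_s\Big/\sum_{s=t_0}^ta_{t-s}(\beta).$$
For $\beta=1$ it is the ordinary mean. The other orders are needed only in Section 4.

Each phase has a point $y\in X$, an upper bound $\mathrm{ub}=f(y)$ and a gap $\Delta$. To *probe* a point $z\in X$, we call the oracle at $\xi=y+\tau(z-y)$ for $\tau=1,\frac12,\frac14,\dots$ until $f(\xi)\le\mathrm{ub}+\Delta$. If then $\tau<1$ and $f(\xi)<\mathrm{ub}+\Delta/2$, we bisect $[\tau,2\tau]$ until $f(\xi)\in[\mathrm{ub}+\Delta/2,\mathrm{ub}+\Delta]$.

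**The MSL method**

**Input:** $\epsilon>0$ and $y\in X$. Set $\mathrm{lb}=\min_{x\in X}h(y,x)$.

**In each phase:** Set $\mathrm{ub}=f(y)$ and $\Delta=\mathrm{ub}-\mathrm{lb}$. If $\Delta\le\epsilon$, return $y$. Otherwise set $l=\mathrm{ub}-\Delta/2$ and $X_0=\{x\in X:h(y,x)\le l\}$. For $t=1,2,\dots$:

1. If $X_{t-1}=\emptyset$, set $\mathrm{lb}=l$ and start a new phase. Otherwise let $x_t$ minimize $\omega$ over $X_{t-1}$.
2. For each $j\ge0$ with $2^j\le t$, let $t_0$ be the first index of the block of length $2^j$ containing $t$. Probe the Cesàro means of $x_{t_0},\dots,x_t$ of orders $i/(j+1)$, $i=1,\dots,j+1$.
3. If a point $\xi$ queried in this step has $f(\xi)\le\mathrm{ub}-\Delta/4$, set $y=\xi$ and start a new phase. Otherwise obtain $X_t$ from $X_{t-1}$ by adding the cuts $h(\xi,x)\le l$ for all these points.

Every $X_t$ contains $\{x\in X:f(x)\le l\}$. Hence $\mathrm{lb}\le f^*$ throughout, and the output is a certified $\epsilon$-solution. From now on, $\Lambda:=\ln(e+\mathcal MR/\epsilon)$.

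**Theorem 2.** *If (1) is $(H,\eta)$-round and $\nu:=\eta^2/4$, the MSL method terminates after at most*
$$\mathcal O(1)\,\Lambda^4\left[1+\Big(\frac{H\mathcal MR}{\epsilon}\Big)^{\frac2{1+\nu}}\right]$$
*oracle calls.*

We make two remarks. First, the exponent is below 2 and does not depend on $n$, or on how the hidden seminorms compare with $\|\cdot\|$. Second, by alternating the oracle calls of the MSL and APL methods, one also keeps all the guarantees of [13], at the cost of a factor 2.

## 4 The MSL method for nearly ellipsoidal problems

We now extend (2). Suppose there are $p,D\ge1$, a matrix $A$, a point $x^\circ\in X$ and a vector $g^\circ$ with $\langle g^\circ,x-x^\circ\rangle\ge0$ on $X$, such that for all $x\in\mathbb R^n$,
$$|A(x-x^\circ)|^p-\epsilon\ \le\ f(x)-f^*-\langle g^\circ,x-x^\circ\rangle\ \le\ D^p|A(x-x^\circ)|^p+\epsilon.\tag{6}$$
Put $\|A\|:=\max_{\|u\|\le1}|Au|$ and $\theta:=\arccos(1/D)$.

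The vector $g^\circ$ accounts for active constraints. For instance, let $\lambda$ be a Lagrange multiplier of $\min\{\langle c,x\rangle:x\in X,\ Gx=d\}$. The exact penalty $\langle c,x\rangle+\varrho|Gx-d|$, with $\varrho>|\lambda|$, satisfies (6) with $p=1$, $g^\circ=c+G^T\lambda$ and $D=(\varrho+|\lambda|)/(\varrho-|\lambda|)$.

The next lemma explains the use of Cesàro means.

**Lemma 3.** *Let $\rho\ge0$, $\beta\in[0,\frac12)$ and $\vartheta\in[0,\frac\pi2)$, with $\sin\vartheta<\cos\pi\beta$. Let $r_1,\dots,r_{k+1}$ be vectors in a Euclidean space, and let $\bar r_t$ be the Cesàro mean of order $\beta$ of $r_1,\dots,r_t$. Suppose that for each $t\le k$ with $|\bar r_t|>\rho$, a unit vector $w_t$ satisfies*
$$\langle w_t,\bar r_t\rangle\ge|\bar r_t|\cos\vartheta,\qquad\langle w_t,r_s\rangle\le\rho\quad(t<s\le k+1).$$
*Then, with $V^2:=\sum_{t\le k}|r_{t+1}-r_t|^2$,*
$$\Big|\frac1k\sum_{t\le k}r_t\Big|\le\frac{4\rho+Vk^{-1/2-\beta}}{(\cos\pi\beta-\sin\vartheta)\sqrt{1-2\beta}}.\tag{7}$$

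To see how it applies, suppose that (2) holds, that $u\mapsto f(x^*+u)-f^*$ is positively homogeneous, and that $l=f^*$. Take one cut per step, at the Cesàro mean of $x_1,\dots,x_t$. Each cut has the form $\langle w,A(x-x^*)\rangle\le0$, so the lemma applies to $r_t=A(x_t-x^*)$ with $\rho=0$ and $\vartheta=\theta$. By (3), $V\le\|A\|R$. This gives the rate $k^{-1/2-\beta}$, with an explicit constant, for every $\beta<\frac12-\frac\theta\pi$.

The MSL method needs none of these extra assumptions.

**Theorem 4.** *Suppose that (6) holds, and let $\kappa:=\|A\|R/\epsilon^{1/p}$. The MSL method terminates after at most*
$$C\,\Lambda^{C}\,(1+\kappa)^{\frac{\pi}{\pi-\theta}}$$
*oracle calls, where $C$ depends only on $D$ and $p$.*

One special case deserves comment. Suppose that $|f-Q|\le\epsilon/2$ on $\mathbb R^n$, where $Q$ is a convex quadratic with $L$-Lipschitz gradient. Then (6) holds with $p=2$ and $D=1$, taking $x^\circ\in\operatorname{Argmin}_XQ$ and $g^\circ=\nabla Q(x^\circ)$. So $\sqrt{LR^2/\epsilon}$ calls suffice up to logarithmic factors, over any $X$.

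The subgradients of such an $f$ can jump by an amount of order $\sqrt{L\epsilon}$, so the bound of [13] is of order $LR^2/\epsilon$. That bound cannot be improved if $Q$ is replaced by a general smooth convex function. Indeed, in the Euclidean setting every $\sqrt{L\epsilon}$-Lipschitz convex function is within $\epsilon/2$ of its $L$-smooth Moreau envelope. This is the obstruction behind the error accumulation of accelerated methods [5], and Theorem 4 shows that it is absent near a quadratic.

## 5 Lower complexity bounds

In this section $X$ is the Euclidean unit ball and $\omega=|\cdot|^2/2$, so $R=1$. An instance includes a choice of subgradients for the oracle. Our first result shows that the exponent in Theorem 4 is optimal.

**Theorem 5.** *For each $D\ge1$ there is $c>0$ with the following property. Let $p\ge1$ and $n\ge2t+2$. For every deterministic method making $t$ oracle calls, there is an instance satisfying (6), with $A\ne0$, $g^\circ=0$ and no additive terms, on which the output $\hat x$ has*
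$$f(\hat x)-f^*\ge\Big(\frac{c\,\|A\|}{(t+1)^{1-\theta/\pi}}\Big)^p.$$

We next turn to the converse of Theorem 2. For a Banach space $Y$ and a linear map $B:\mathbb R^n\to Y$, let
$$[u]_B:=\min_{v\in\mathbb R^n}\big\{\|Bv\|_Y+|u-v|\big\}.$$
This seminorm is the largest 1-Lipschitz minorant of $\|Bu\|_Y$, and it equals $\|Bu\|_Y$ when $B$ is a contraction. Let $\mathcal F(Y,D)$ be the class of instances, in all dimensions, for which some $B$ and some $x^*\in X$ satisfy
$$[u]_B\le f(x^*+u)-f^*\le D[u]_B\qquad(u\in\mathbb R^n).$$
By Enflo's theorem [6], $Y$ is superreflexive if and only if it has an equivalent uniformly convex norm.

**Theorem 6.** *a) If $Y$ is superreflexive, then for every $D$ there is $c>0$ such that the MSL method solves all instances of $\mathcal F(Y,D)$ with $\mathcal O(\epsilon^{-2+c})$ oracle calls.*

*b) If $Y$ is not superreflexive, then for some $D$ every deterministic method needs $\Omega(\epsilon^{-2})$ oracle calls on $\mathcal F(Y,D)$.*

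## 6 Convergence analysis

### 6.1 Round problems

This subsection proves Theorem 2. Call step $t$ of a phase *complete* if $x_{t+1}$ is computed in the same phase. The first lemma holds for every instance of (1).

**Lemma 7.** *a) Suppose that $z$ is probed in a complete step $t$, and that the probe ends at $\xi=y+\tau(z-y)$. Then $y,\xi\in X^{2\Delta}$ and*
$$\langle f'(\xi),z-x\rangle\ge\frac{\Delta}{4\tau}\qquad(x\in X_t).\tag{8}$$

*b) A phase has at most $16\mathcal M^2R^2/\epsilon^2$ complete steps. If every phase has at most $T$ complete steps, the method makes $\mathcal O(\Lambda^4)(T+1)$ oracle calls.*

*Proof.* a) We have $f(y),f(\xi)\le\mathrm{ub}+\Delta\le f^*+2\Delta$. The left side of (8) is at least $h(\xi,z)-l$. If $\tau=1$, this equals $f(z)-l$, which exceeds $\Delta/4$ because the phase continued. If $\tau<1$, then
$$\mathrm{ub}+\Delta/2\le f(\xi)=(1-\tau)h(\xi,y)+\tau h(\xi,z)\le(1-\tau)\,\mathrm{ub}+\tau h(\xi,z).$$
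Hence $h(\xi,z)\ge\mathrm{ub}+\Delta/(2\tau)$.

b) The point $x_t$ is probed in step $t$, with $j=0$. So (8) gives $\|x_t-x_{t+1}\|\ge\Delta/(4\mathcal M)$, and (3) gives the first claim. In particular, each step makes $\mathcal O(\Lambda^2)$ probes.

Along a probed segment, $f$ is $2\mathcal MR$-Lipschitz in $\tau$. Halving therefore stops once $\tau\le\Delta/(2\mathcal MR)$, and bisection continues only on intervals longer than $\Delta/(4\mathcal MR)$. A probe thus makes $\mathcal O(\Lambda)$ calls. Finally, the initial gap is at most $2\mathcal MR$, and each phase multiplies the gap by at most $3/4$. So there are $\mathcal O(\Lambda)$ phases. ∎

The next lemma shows that the block means grow geometrically as the blocks get shorter. Write $\bar x_I$ for the ordinary mean of $x_t$, $t\in I$.

**Lemma 8.** *Suppose that a phase has at least $2^{J+1}$ complete steps, with $J\ge1$, and that (4) and (5) hold for $\delta=2\Delta$. Let $E_j$ be the average of $\|\bar x_I-y\|_\delta^2$ over the blocks $I\subset(2^J,2^{J+1}]$ of length $2^j$. Then*
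$$E_j\ge\frac{2^{\nu(J-1-j)}}{(16H)^2}\qquad(0\le j<J).$$

*Proof.* In Lemma 7(a), condition (4) gives $\tau\|z-y\|_\delta=\|\xi-y\|_\delta\le1$. Hence
$$\langle f'(\xi),z-x\rangle\ge\tfrac\Delta4\max\{1,\|z-y\|_\delta\}\qquad(x\in X_t).\tag{9}$$

Let $I$ and $I'$ be the left and right halves of a block, and let $t=\max I$. The point $\bar x_I$ is probed in step $t$, and $\bar x_{I'}\in X_t$. Put $u=\bar x_I-y$, $v=\bar x_{I'}-y$ and $d=\|u-v\|_\delta$. By (9) and (4),
$$8Hd\ge\max\{1,\|u\|_\delta\},\qquad\text{and so}\qquad9Hd\ge\max\{\|u\|_\delta,\|v\|_\delta\}.\tag{10}$$

We claim that
$$\big\|\tfrac{u+v}2\big\|_\delta^2\le(1-\nu)\,\frac{\|u\|_\delta^2+\|v\|_\delta^2}2.\tag{11}$$
Rescale so that the larger of $\|u\|_\delta,\|v\|_\delta$ is 1, and call the smaller one $\sigma$. If $\sigma\le1-\eta$, the left side of (11) is at most
$$\Big(\frac{1+\sigma}2\Big)^2\le\frac{1+\sigma^2}2-\frac{\eta^2}4.$$
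Otherwise, by (10) and (5), it is at most
$$(1-\eta)^2\le\frac{\sigma^2+(1-\eta)^2}2\le\frac{1+\sigma^2}2-\frac\eta2.$$
Since $(1+\sigma^2)/2\le1$, both cases give (11).

Averaging (11) gives $E_{j+1}\le(1-\nu)E_j\le2^{-\nu}E_j$. For the two halves of $(2^J,2^{J+1}]$, (10) gives $E_{J-1}\ge d^2/4\ge(16H)^{-2}$. ∎

**Proof of Theorem 2.** Consider a phase with $T\ge4$ complete steps, and choose $J$ with $2^{J+1}\le T<2^{J+2}$. By (9), $\|x_t-y\|_\delta\le4\mathcal M\|x_t-x_{t+1}\|/\Delta$. Together with (3), this gives $2^JE_0\le16\mathcal M^2R^2/\epsilon^2$. Lemma 8 now yields
$$2^{(J-1)(1+\nu)}\le(64H\mathcal MR/\epsilon)^2.$$
Thus $T\le8(64H\mathcal MR/\epsilon)^{2/(1+\nu)}$, and Lemma 7(b) completes the proof. ∎

### 6.2 Cesàro means

We now prove Lemma 3. From $a_i(\beta)=\prod_{m=1}^i\big(1-\frac{1-\beta}m\big)$ and $1+x\le e^x$, we obtain
$$0\le a_i(\beta)\le(i+1)^{\beta-1}\quad(0\le\beta\le1),\tag{12}$$
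$$\sum_{i<k}a_i(\beta)=a_{k-1}(1+\beta)\le2k^\beta\quad(0\le\beta\le\tfrac12).\tag{13}$$

Fix $\beta\in[0,\frac12)$. Extend a sequence $r=(r_1,\dots,r_k)$ by zero to $\mathbb Z$, and define
$$(I_+r)_t:=\sum_{s\le t}a_{t-s}(\beta)\,r_s,\qquad(I_-r)_t:=\sum_{s\ge t}a_{s-t}(\beta)\,r_s\qquad(t\in\mathbb Z).$$
Both sequences are square summable by (12). Let $\hat r(\zeta)=\sum_sr_s\zeta^s$ and $\phi(\zeta)=(1-\zeta)^{-\beta}$. On the unit circle, the transforms of $I_+r$ and $I_-r$ are $\phi\hat r$ and $\bar\phi\hat r$. They therefore have the same $\ell_2$ norm,
$$N_\beta(r):=\Big(\int|\phi|^2|\hat r|^2\Big)^{1/2},$$
where the integral is taken with respect to normalized arc length.

**Lemma 9.** *The following inequalities hold.*

*a) $\langle I_+r,I_-r\rangle\ge\cos(\pi\beta)\,N_\beta(r)^2$.*

*b) $\big|\sum_sr_s\big|\le(1-2\beta)^{-1/2}\,k^{1/2-\beta}\,N_\beta(r)$.*

*c) If $r'=(r_1,\dots,r_m,0,\dots,0)$, then $N_\beta(r')\le N_\beta(r)/\cos\pi\beta$.*

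*Proof.* a) The inner product equals $\int\operatorname{Re}(\phi^2)|\hat r|^2$. Since $\operatorname{Re}(1-\zeta)\ge0$, we have $|\arg\phi^2|\le\pi\beta$.

b) The identity $(1-\zeta)^{-1}=(1-\zeta)^{\beta-1}\phi$ gives $\sum_sr_s=\sum_{t=1}^ka_{k-t}(1-\beta)\,(I_+r)_t$. Apply the Cauchy–Schwarz inequality, (12) and $\sum_{i=1}^ki^{-2\beta}\le k^{1-2\beta}/(1-2\beta)$.

c) The sequences $I_+(r-r')$ and $I_-r'$ have disjoint supports. By part a),
$$\cos(\pi\beta)N_\beta(r')^2\le\langle I_+r',I_-r'\rangle=\langle I_+r,I_-r'\rangle\le N_\beta(r)N_\beta(r').\qquad∎$$

**Proof of Lemma 3.** Let $r=(r_1,\dots,r_k)$, $Z=I_+r$, $Z'=I_-r$ and $N=N_\beta(r)$. Only the indices $1\le t\le k$ contribute to $\langle Z,Z'\rangle$. For these indices, $Z_t$ equals $\bar r_t$ times a factor in $[1,2k^\beta]$, by (13).

Put $W_t=\langle w_t,Z_t\rangle w_t$ if $|\bar r_t|>\rho$, and $W_t=0$ otherwise. In both cases,
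$$|W_t|\le|Z_t|,\qquad|W_t-Z_t|\le|Z_t|\sin\vartheta+2\rho k^\beta.$$
By Lemma 9(a) and the Cauchy–Schwarz inequality,
$$\sum_{t=1}^k\langle W_t,Z'_t\rangle\ge(\cos\pi\beta-\sin\vartheta)N^2-2\rho k^{\beta+1/2}N.$$

On the other hand, $Z'_t$ is a nonnegative combination of $r_t,\dots,r_k$, in which $r_t$ has coefficient 1. When $W_t\neq0$, we have $\langle w_t,r_s\rangle\le\rho$ for $s>t$, and $\langle w_t,r_t\rangle\le\rho+|r_{t+1}-r_t|$. Hence
$$\sum_{t=1}^k\langle W_t,Z'_t\rangle\le\sum_{t=1}^k|W_t|\big(2\rho k^\beta+|r_{t+1}-r_t|\big)\le\big(2\rho k^{\beta+1/2}+V\big)N.$$
The two bounds give $(\cos\pi\beta-\sin\vartheta)N\le4\rho k^{\beta+1/2}+V$. Lemma 9(b) then gives (7). ∎

### 6.3 Nearly ellipsoidal problems

This subsection proves Theorem 4. Fix a phase, and replace $f,g^\circ,A$ by $f/\Delta$, $g^\circ/\Delta$, $A/\Delta^{1/p}$. The iterates do not change. We may therefore assume that $\Delta=1$, that (6) holds with 1 in place of $\epsilon$, and that $\|A\|R\le\kappa$.

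Write $e(x)=A(x-x^\circ)$ and $\varphi(x)=f(x)-f^*-\langle g^\circ,x-x^\circ\rangle$. The convex function $\varphi$ is bounded on each translate of $\ker A$, and hence constant there. Thus
$$f'(x)=g^\circ+A^Tw(x),\qquad w(x)\in\operatorname{range}A.$$

Let $C_0:=(4D)^p+2$. For $x\in X^2$, and in particular for $x=y$, condition (6) gives
$$|e(x)|\le3,\qquad0\le\langle g^\circ,x-x^\circ\rangle\le3,\qquad|w(x)|\le C_0.\tag{14}$$
For the last bound, choose $u$ with $Au=w(x)/|w(x)|$ and use $|w(x)|\le\varphi(x+u)-\varphi(x)$.

It follows that the Euclidean seminorm
$$\|u\|_\delta:=\tfrac17\big(|Au|^2+\langle g^\circ,u\rangle^2\big)^{1/2}\tag{15}$$
satisfies (4) for $\delta=2$, with $H=7C_0$. By the parallelogram law, it satisfies (5) with an $\eta$ depending only on $H$. Moreover, $\langle f'(y),x-y\rangle\le0$ on $X_0$, so
$$-3\le\langle g^\circ,x-y\rangle\le C_0|A(x-y)|\qquad(x\in X_0).\tag{16}$$

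The next lemma shows that the probes supply the vectors required by Lemma 3.

**Lemma 10.** *Let $b\ge10$. Suppose that $z$ is probed in a complete step $t$, and that $r:=A(z-y)$ has $|r|\ge b$. Then some unit vector $\hat w$ satisfies*
$$\langle\hat w,r\rangle\ge\Big(\frac1D-\frac8b\Big)|r|,\qquad\langle\hat w,A(x-y)\rangle\le5C_0b\quad(x\in X_t).$$

*Proof.* Choose $\tau\in\{1,\frac12,\frac14,\dots\}$ with $b\le\tau|r|<2b$, and put $\xi=y+\tau(z-y)$. On the segment $[\xi,z]$ we have $|e(\cdot)|\ge b-3>3$. By (14), $f>f^*+2\ge\mathrm{ub}+\Delta$ there. So the probe queries $\xi$.

Write $e=e(\xi)$, $w=w(\xi)$ and $\hat w=w/|w|$. Convexity gives $\langle w,e\rangle\ge\varphi(\xi)-\varphi(x^\circ)\ge|e|-2$, so $|w|\ge\frac12$.

Choose $x'\in\mathbb R^n$ with $e(x')=(|e|-2)\hat w/D$. Then
$$\varphi(x')\le(|e|-2)^p+1\le|e|^p-1\le\varphi(\xi).$$
The subgradient inequality at $\xi$ now gives $\langle\hat w,e\rangle\ge(|e|-2)/D$. Since $e=\tau r+e(y)$ and $|e(y)|\le3$, we obtain $\langle\hat w,\tau r\rangle\ge\tau|r|/D-8$. This proves the first claim.

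For $x\in X_t$, the cut at $\xi$ gives $\langle f'(\xi),x-\xi\rangle\le0$. Using (14), and (16) at the point $z\in X_0$, we get
$$\langle w,A(x-\xi)\rangle\le\langle g^\circ,\xi-x\rangle\le\langle g^\circ,\xi-x^\circ\rangle\le3+2C_0b.$$
Therefore $\langle\hat w,A(x-y)\rangle\le2(3+2C_0b)+2b\le5C_0b$. ∎

**Proof of Theorem 4.** Below, $C$ denotes constants that depend only on $D$ and $p$. Let $\beta^*:=\frac12-\frac\theta\pi>0$, and let $j$ be the least integer with $j\ge4/\beta^*$ and $2^{j(1-\theta/\pi)}\ge\kappa$. Then
$$k:=2^j\le C(1+\kappa)^{\pi/(\pi-\theta)}.$$
Let $T$ be the number of complete steps in the phase. By Lemma 7(b), it suffices to show that $T\le C\Lambda^Ck$. We may assume that $2^{J+1}\le T<2^{J+2}$ with $J>j$. Then $j=\mathcal O(\Lambda)$, again by Lemma 7(b).

Choose an order $\beta=i/(j+1)$ in $[\beta^*-\frac2j,\beta^*-\frac1j]$, and set
$$\vartheta=\theta+1/j,\qquad b=32j^2,\qquad\rho=5C_0b.$$
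We have $\cos\theta-\cos\vartheta\ge1-\cos(1/j)\ge8/b$. We also have $1-2\beta\ge2/j$ and
$$\cos\pi\beta-\sin\vartheta\ge\sin(\theta+\pi/j)-\sin(\theta+1/j)\ge1/(Cj).$$

Let $I\subset(2^J,2^{J+1}]$ be a block of length $k$. By Lemma 10, the vectors $A(x_t-y)$, for $t\in I$ and for the next index, satisfy the hypothesis of Lemma 3. By (3), $V\le\kappa$, so $Vk^{-1/2-\beta}\le k^{2/j}=4$. Thus (7) gives
$$|A(\bar x_I-y)|\le Cj^4.$$

By (15) and (16), it follows that $E_j\le Cj^8$. Lemma 8 then gives $2^{\nu(J-1-j)}\le Cj^8$. Hence $T\le8k(Cj^8)^{1/\nu}\le C\Lambda^Ck$. ∎

### 6.4 Lower bounds

Both lower bounds come from one construction. For $u\in\mathbb R^m$ and $1\le k\le m$, let
$$S_ku:=(u_1,\dots,u_{k-1},u_k,u_k,\dots,u_k).$$
The proof of the next lemma uses the resisting oracle of [16].

**Lemma 11.** *Let $m=t+1$, $n\ge2m$ and $p\ge1$. Let $\psi$ be a seminorm on $\mathbb R^m$ with*
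$$\psi(S_ku)\le D\psi(u)\quad(1\le k\le m),\qquad\psi(u)\ge\lambda|u_m|.$$
*For every deterministic method making $t$ oracle calls, there are an instance and an $n\times m$ matrix $U$ with orthonormal columns such that $|x^*|=1$, $f^*=0$,*
$$\psi(U^Tu)^p\le f(x^*+u)\le D^p\psi(U^Tu)^p\qquad(u\in\mathbb R^n),$$
*and the output satisfies $f(\hat x)\ge(\lambda/\sqrt m)^p$.*

*Proof.* Given $U$, let $x^*=U\mathbf 1/\sqrt m$ and
$$f(x)=\max_{1\le k\le m}\psi\big(S_kU^T(x-x^*)\big)^p.$$
This function is convex. It satisfies the two-sided bound because $S_m$ is the identity. The $k$-th term depends only on the first $k$ columns of $U$. The oracle returns a subgradient of the first term that attains the maximum, chosen by a fixed rule from that term alone.

Regard the output as query number $m$. When query $i$ arrives, choose column $i$ of $U$ orthogonal to the first $i$ queries and to the earlier columns. This is possible since $n\ge2m$.

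At query $i$, coordinates $i,\dots,m$ of $u=U^T(x-x^*)$ then all equal $-1/\sqrt m$. Hence $S_ku=u$ for $k\ge i$, and the first maximal term has $k\le i$. So the answer depends only on columns already chosen, and it agrees with the final $f$. At the output, $|u_m|=1/\sqrt m$, which gives the stated bound. ∎

**Proof of Theorem 5.** Let $\beta=\theta/\pi$ and $u_0=0$, and define
$$\psi(u):=N_\beta(u_1-u_0,\dots,u_m-u_{m-1}).$$
This is a Euclidean norm, say $\psi(u)=|A_0u|$. The map $S_k$ truncates the sequence of differences, so Lemma 9(c) gives $\psi(S_ku)\le D\psi(u)$. The differences sum to $u_m$, so by Lemma 9(b) we may take $\lambda=\sqrt{1-2\beta}\,m^{\beta-1/2}$.

The transform of the difference sequence is $(1-\zeta)\hat u(\zeta)+u_m\zeta^{m+1}$. Therefore $\psi(u)\le\big(2+(\int|\phi|^2)^{1/2}\big)|u|$, and this constant depends only on $D$. Lemma 11 now gives the result, with $A=A_0U^T$. ∎

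**Proof of Theorem 6.** a) Let $Y'$ be $Y$ with a uniformly convex norm such that $\|\cdot\|_{Y'}\le\|\cdot\|_Y\le K\|\cdot\|_{Y'}$. Put
$$q(u):=\min_v\big(\|Bv\|_{Y'}^2+|u-v|^2\big)^{1/2},\qquad\text{so that}\qquad q\le[\cdot]_B\le\sqrt2Kq.$$
For $f\in\mathcal F(Y,D)$, convexity gives
$$\langle f'(x),u\rangle\le\lim_{s\to\infty}\frac{f(x+su)-f(x)}s\le D[u]_B\le D|u|.$$
Thus $\mathcal M\le D$, and $q/(2\delta)$ satisfies (4) with $H=3KD$.

The space $Y'\oplus_2\ell_2$ is uniformly convex [4]. Applying this fact to the minimizing pairs $(Bv,u-v)$ gives (5), with $\eta$ depending only on $Y'$ and $H$. Theorem 2 now applies, and its logarithmic factor is absorbed by decreasing $c$.

b) We use the following theorem of James [11]. If $Y$ is not superreflexive, there are $\alpha\in(0,1]$ and $K\ge1$ with this property: for every $m$, the unit ball contains vectors $y_1,\dots,y_m$ whose convex hull is at distance at least $\alpha$ from 0, and which satisfy
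$$\Big\|\sum_{i\le k}c_iy_i\Big\|_Y\le K\Big\|\sum_{i\le m}c_iy_i\Big\|_Y\qquad(k\le m,\ c\in\mathbb R^m).$$
By separation, some functional of norm 1 is at least $\alpha$ at every $y_i$. After shortening the $y_i$, we may assume that it equals $\alpha$ at each of them.

Define $Bu:=\sum_i(u_i-u_{i-1})y_i$, with $u_0=0$, and let $\psi:=[\cdot]_B$. Then $\|Bu\|_Y\ge\alpha|u_m|$, and hence $\psi(u)\ge\alpha|u_m|$.

Now let $u=v+v'$. We have $\|BS_kv\|_Y\le K\|Bv\|_Y$. Also,
$$S_kv'=(v'_1,\dots,v'_{k-1},0,\dots,0)+v'_k\mathbf 1_{\ge k},$$
where $\mathbf 1_{\ge k}$ is the indicator vector of $\{k,\dots,m\}$. Since $B\mathbf 1_{\ge k}=y_k$, we obtain $\psi(S_ku)\le K\|Bv\|_Y+2|v'|$. Minimizing over $v$ gives $\psi(S_ku)\le D\psi(u)$ with $D=\max\{K,2\}$.

Finally, $\psi(U^Tu)=[u]_{BU^T}$. So Lemma 11 with $p=1$ yields an instance of $\mathcal F(Y,D)$ on which the error after $t$ calls is at least $\alpha/\sqrt{t+1}$. ∎

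## 7 Concluding remarks

We have shown that a bundle-level method can be accelerated by uniform convexity of a hidden norm, with no smoothness of the objective. For the classes $\mathcal F(Y,D)$, superreflexivity is exactly the condition needed. For nearly ellipsoidal problems, one method attains the optimal exponent for every distortion and every power of growth.

The results concern oracle complexity. The gain $\nu$ in Theorem 2 is small, the power of the logarithm in Theorem 4 is large, and we have not tested the method numerically. It remains to determine the exact logarithmic factors, and the optimal exponents for hidden norms that are not Euclidean.
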